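# List Decoding of Semialgebraic Matrices on Expanders and its Applications to Structure from Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n\times n$ matrices with entries $\kappa(\theta_i,\theta_j)$, where $\kappa$ is a fixed bounded semialgebraic function and the parameters $\theta_i$ are unknown. Examples include bounded low-rank matrices and the normalized fundamental matrices of $n$ uncalibrated cameras. Entries are observed on the edges of a graph, and most of them may be arbitrarily corrupted. We give a randomized approximation scheme for maximum consensus on every sufficiently strong expander. Up to an $\varepsilon$ fraction of the observations, it fits within $3\sigma$ as many of them as any parameters fit within $\sigma$. The required expansion depends only on $\kappa$ and $\varepsilon$, so $O(n)$ observations suffice at every accuracy. For fixed $\kappa$ and $\varepsilon$, the running time is polynomial in the input length and $\log(1/\sigma)$. No incoherence or conditioning is assumed. The main step is an entrywise list decoder.

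We apply these results to the removal of bad cameras in Structure from Motion (SfM), without scale factors, initialization or short cycles. Assume that the good cameras are rational and no three of their centers are collinear, that their exact measurements form a well-spread constant fraction of the edges of a strong expander, and that the errors are not mutually consistent. Then the good cameras are identified and reconstructed exactly in polynomial time. The constants are very large, and the contribution is theoretical.

## 1. Introduction

Robust subspace recovery (RSR) seeks a low-dimensional subspace in data that contain outliers. Yu, Zhang and Lerman [30] introduced the subspace-constrained Tyler's estimator for RSR with few inliers, and suggested a new use of RSR in SfM. When properly scaled, the essential or fundamental matrices of $n$ cameras form a block matrix of rank at most six [28]. They proposed to discard, early in the pipeline, the cameras whose columns are far from a robustly estimated 6-subspace.

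Three difficulties separate this proposal from the theory of RSR, including the recent guarantees in [21].

- Each block is known only up to its own scale. In [30] the scales come from a full run of the LUD pipeline [25], which is the computation that the screening should precede.
- Many blocks are missing, and they must be completed before the outliers are known.
- A bad camera corrupts rows as well as columns, so even the columns of good cameras leave the subspace.

We ask whether unscaled, sparse and mostly wrong pairwise measurements can be decoded efficiently at all.

Existing SfM methods do not answer this question. The scales are estimated by nonconvex optimization in [28], and they are avoided in [17] by covering the viewing graph with triangles. The recovery theory of LUD [20] assumes known rotations, random locations and few corrupted edges. The theory of viewing graphs [22, 29] concerns uniqueness for uncorrupted data. Local consistency tests also have an inherent limit. Any rank-two matrices on the edges of a forest come from cameras, so a test on boundedly many cameras detects nothing in a graph of large girth.

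There are related results in matrix completion. Kelner et al. [18] complete 99% of the rows and columns of an arbitrary rank-$r$ matrix to high accuracy from $\tilde O(n^{1+o(1)}r)$ random entries. Their result needs no incoherence, but it does not cover gross errors or nonlinear models. Expanders of constant degree give a constant error for matrices of bounded factorization norm [15]. Spectral methods cover nonlinear latent variable models [7], with an error that decreases only as the sample grows. List-decodable RSR [4, 26] allows a majority of outliers, but assumes fully observed points and a distribution for the inliers.

Constraint satisfaction over a fixed alphabet has approximation schemes on dense graphs and on expanders [5, 11], and regularity has been used for list decoding of codes [16]. One could apply these schemes after discretizing the cameras. However, the alphabet would grow with the accuracy and the conditioning, and so would the required degree.

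This work removes that dependence for every bounded semialgebraic model. Theorem 1 list decodes the entries from any constant density of correct observations. Theorem 2 approximates maximum consensus on a strong expander for arbitrary data, with the tolerance relaxed by a factor of three. Theorem 3 removes bad cameras exactly, under the assumptions summarized in the abstract. To our knowledge, these are the first polynomial-time guarantees of arbitrary accuracy for general semialgebraic models, or for uncalibrated cameras, on bounded-degree graphs with a majority of corrupted edges.

Our basic idea is to run a binary search for every entry, whether observed or not. An expander can compare the unknown matrix with a table of bounded algebraic complexity. The tables produced by a long search are not of this kind. We show that they can be replaced by tables of bounded complexity, computed without knowing the matrix, that lie between them and the matrix on most entries.

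We describe the decoder in §2, state its guarantees in §3, treat SfM in §4 and conclude in §5. The supplementary material contains the remaining proofs.

## 2. The Decoding Algorithm

### 2.1. Notation

A *kernel* is a function $\kappa:\mathbb R^p\times\mathbb R^p\to[-1,1]^k$ whose graph is a semialgebraic set defined over $\mathbb Q$. It need not be continuous. Parameters $\theta_1,\dots,\theta_n\in\mathbb R^p$ define $X_{ij}=\kappa(\theta_i,\theta_j)$.

The input consists of a nonempty set $\Omega\subseteq[n]^2$, rational observations $(Y_{ij})_{(i,j)\in\Omega}$ and a tolerance $\sigma=2^{-b}$, where $b\in\mathbb N$. The *clean* observations for $\theta$ are
$$\mathcal C=\{(i,j)\in\Omega:\|Y_{ij}-X_{ij}\|_\infty\le\sigma\}.$$
We write $\mu$ and $\nu$ for the uniform probability measures on $[n]^2$ and on $\Omega$. A *rectangle* is a product of two subsets of $[n]$, and a *table* is a real $n\times n$ matrix. Polynomial time means polynomial in $n$, $b$ and the input length.

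A *relation of complexity $C$* is a set $\{(i,j):(a_i,a'_j)\in E\}$, where $a_i,a'_j\in\mathbb R^C$ are arbitrary and $E$ is a Boolean combination of at most $C$ polynomial inequalities of degree at most $C$. The coefficients are arbitrary real numbers.

### 2.2. Background and Two Partitions

We use the following standard results.

- **(T1)** A first-order formula over the reals with rational coefficients is equivalent to a quantifier-free one [6]. A semialgebraic family of sets over $\mathbb Q$ admits a semialgebraic function over $\mathbb Q$ that selects a point from each nonempty member [8, Ch. 6].
- **(T2)** Any $s$ polynomials of degree at most $d$ in $v$ variables realize at most $(O(sd))^v$ sign patterns [6, Ch. 7].
- **(T3)** For rational polynomials and fixed $v,d$, an algebraic point realizing each sign pattern can be computed in polynomial time [6, Ch. 13].
- **(T4)** Given a rational matrix $A$, one can find in polynomial time sign vectors $x,y$ with $x^\top Ay\ge c_0\max_R|\sum_{(i,j)\in R}A_{ij}|$. Here $R$ ranges over rectangles and $c_0>0$ is absolute [2].

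Our first partition is used only in the analysis. It follows from the work of Alon et al. [3]. We give a short proof that uses Tyler's estimator in the manner of Forster [10].

**Lemma 1.** *Given $\zeta>0$ and at most $C$ relations of complexity $C$, there are at most $K_1(C,\zeta)$ disjoint rectangles, of total $\mu$-measure at least $1-\zeta$, on each of which the indicator of every relation is constant.*

The second partition is computed by the algorithm. It is a version of the regularity lemmas in [9, 11]. Suppose that each observation has a label in a finite set $\Lambda$, and let $\Omega_s$ consist of those with label $s$. For a rectangle $Q$, put $\pi_Q(s)=\nu(\Omega_s\cap Q)/\nu(Q)$. If $\nu(Q)=0$, let $\pi_Q$ be any distribution.

**Lemma 2.** *For fixed $|\Lambda|$ and $\zeta>0$, one can compute in polynomial time a partition of $[n]^2$ into at most $K_2(|\Lambda|,\zeta)$ rectangles $Q$ such that*
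$$\sum_Q\sum_{s\in\Lambda}\max_R\big|\nu(\Omega_s\cap Q\cap R)-\pi_Q(s)\,\nu(Q\cap R)\big|\le\zeta. \tag{1}$$

### 2.3. Motivation and Formulation of the Decoder

Assume that $k=1$. For a vector-valued kernel we decode each coordinate separately and take the product of the lists.

Suppose that a table $Z$ has bounded complexity, and label the observations by whether $Y_{ij}\le Z_{ij}$. Lemmas 1 and 2 then let the observed comparisons vote on the unobserved ones. This fails for an arbitrary table $U$, whose observed entries may say nothing about its other entries. The next lemma resolves this difficulty and is the main new ingredient.

**Lemma 3 (Separators).** *For every scalar kernel there are an integer $m\ge2$ and a finite family $\mathcal F$ of semialgebraic functions over $\mathbb Q$ with the following properties. Each $\psi\in\mathcal F$ has a position $c\in[m]^2$, and $\psi(u,\sigma)$ depends only on $\sigma$ and on the entries of $u\in\mathbb R^{m\times m}$ other than $u_c$. If $\sigma>0$ and $x=(\kappa(a_s,a'_t))_{s,t\in[m]}$ satisfies $x\le u$ entrywise, then some $\psi\in\mathcal F$, with position $c$, satisfies*
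$$x_c-\sigma\le\psi(u,\sigma)\le u_c .$$

An *anchor* $A$ is a sequence of $m-1$ row indices together with a sequence of $m-1$ column indices. Repetitions are allowed. Given $U$, $A$ and a function $\psi$ with position $(s,t)$, define a table $Z^{U,A,\psi}$ as follows. For the entry $(i,j)$, insert $i$ in place $s$ among the rows of $A$, insert $j$ in place $t$ among its columns, and apply $\psi$ to the resulting block of $U$.

This entry depends on $m-1$ numbers attached to $i$, on $m-1$ numbers attached to $j$, and on constants. Its complexity is therefore bounded, whatever $U$ is.

Algorithm 1 turns comparisons with these tables into a distribution of votes for every entry. Its constants $N_0$ and $\zeta$ depend only on $\kappa,K,\tau$, and they are fixed in §A.3.

> **Algorithm 1: Voting**
>
> **Input:** $\Omega,Y,\sigma$, rational tables $U^{(1)},\dots,U^{(K)}$, and $\tau\in(0,1)$.
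>
> 1. Draw $N_0$ independent uniform anchors.
> 2. Let $\mathcal Z$ consist of the tables $Z^{U,A,\psi}+3\sigma$, for all input tables $U$, drawn anchors $A$ and $\psi\in\mathcal F$.
> 3. Give $(i,j)\in\Omega$ the label $(\mathbf 1[Y_{ij}\le Z_{ij}])_{Z\in\mathcal Z}$.
> 4. Compute the partition of Lemma 2 with accuracy $\zeta$.
> 5. For each $(i,j)\in[n]^2$, let $Q$ be its rectangle. Output the law $\pi_{ij}$ of $\min\{Z_{ij}:s_Z=1\}$ for $s\sim\pi_Q$, where $\min\emptyset=+\infty$.

The votes may favor several wrong values, and in each round they may miss the right value at some entries. We therefore use multiplicative weights, as in searching with lies [27].

> **Algorithm 2: List decoding**
>
> **Input:** $\Omega,Y$, $\sigma=2^{-b}$, and $\eta\in(0,1)$. Set $\tau=\eta/4$, $\ell=\lceil60/\tau\rceil$ and $T=10(b+2)$.
>
> The *candidates* are the multiples of $\sigma$ in $[-1,1]$. Every entry $(i,j)$ keeps its own weights on the candidates, initially all equal to 1. Repeat the following steps $T$ times.
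>
> 1. At each entry, let $W$ be the total weight. Call a candidate *heavy* if its weight exceeds $W/\ell$. From left to right, divide the candidates into groups. Each group is a single heavy candidate or a longest run of weight at most $W/\ell$.
> 2. For $h\le2\ell$, let $U^{(h)}_{ij}$ be the largest candidate in group $h$, or 1 if there is no such group. Run Algorithm 1 on these tables.
> 3. At each entry, double the weights in every non-heavy group whose extreme candidates $a\le u$ satisfy $\pi_{ij}([a-2\sigma,u+3\sigma])\ge\tau$.
>
> **Output:** the lists $L_{ij}$ of candidates that were heavy in at least $T/4$ rounds.

Two consecutive groups have total weight greater than $W/\ell$, so there are indeed at most $2\ell$ groups.

### 2.4. Computational Complexity

The weights at an entry form a step function with $O(\ell T)$ pieces, so the candidates are never enumerated. The entries of the tables in $\mathcal Z$ are only compared with rational numbers. By (T1), each comparison amounts to evaluating a fixed set of polynomials at rational inputs. The running time is thus a constant $C(\kappa,\eta)$ times a polynomial of absolute degree.

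## 3. Theory

Our first assumption describes where the clean observations lie. It places no restriction on the other observations.

**Assumption 1:** A function $f:[n]^2\to[0,1]$ satisfies $\nu(\mathcal C\cap R)\ge\int_Rf\,d\mu-\lambda$ for every rectangle $R$.

For example, $f=\alpha\mathbf 1_{S\times S}$ expresses that the clean observations have density at least $\alpha$ throughout the block of a set $S$ of good indices. Both $\alpha$ and $|S|/n$ can be arbitrarily small constants. The algorithm knows neither $f$ nor $\mathcal C$.

**Theorem 1.** *For every kernel $\kappa$ and $\eta\in(0,1)$, there are $\lambda>0$ and a randomized polynomial-time algorithm that outputs lists $L_{ij}\subset\mathbb Q^k$, $(i,j)\in[n]^2$, of size at most $(1000k/\eta)^k$ with the following property. For all $\theta$ and $f$ that satisfy Assumption 1,*
$$\mathbb E\int f_{ij}\,\mathbf 1\big[\operatorname{dist}_\infty(X_{ij},L_{ij})>\sigma\big]\,d\mu\le\eta .$$

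The essential point is that $\lambda$ does not depend on $n$, $\sigma$ or $\theta$. Our second result assumes something only about the sampling pattern.

**Assumption 2:** $|\nu(R)-\mu(R)|\le\lambda$ for every rectangle $R$.

We call a simple $\Delta$-regular graph a *$\lambda$-expander* if all its adjacency eigenvalues but the largest are at most $\lambda\Delta$ in absolute value. By the expander mixing lemma, its ordered edges satisfy Assumption 2. There are arbitrarily large $\lambda$-expanders with degree $O(\lambda^{-2})$ and girth tending to infinity [23].

Define the consensus of $\theta$ at tolerance $\sigma$ by
$$\operatorname{cons}_\sigma(\theta)=\nu\{(i,j):\|\kappa(\theta_i,\theta_j)-Y_{ij}\|_\infty\le\sigma\}.$$

**Theorem 2.** *For every kernel $\kappa$ and $\varepsilon\in(0,1)$, there are $\lambda>0$ and a randomized polynomial-time algorithm with the following property. Under Assumption 2, for arbitrary $Y$, it outputs real algebraic parameters $\hat\theta$ such that, with probability at least $0.9$,*
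$$\operatorname{cons}_{3\sigma}(\hat\theta)\ge\max_\theta\operatorname{cons}_\sigma(\theta)-\varepsilon .$$
*The exponent of the running time depends on $\kappa$ and $\varepsilon$.*

**Models that are covered:** For rank-$r$ matrices, take $\theta_i=(u_i,v_i)\in\mathbb R^{2r}$ and let $\kappa(\theta_i,\theta_j)$ be $\langle u_i,v_j\rangle$ clipped to $[-1,1]$. A known bound on the entries is absorbed by rescaling, and enters the running time only through its logarithm. Taking $f$ to be supported on the inlier columns gives RSR for square data matrices with missing entries and arbitrary outliers. Bounded Euclidean distances, unit directions between locations and relative rotations in a fixed dimension are also kernels.

**Necessity of the relaxations:** Lists cannot be avoided, because the observations may be shared equally among several unrelated matrices. An exceptional set of entries cannot be avoided either, because a rank-one matrix may be supported on one unobserved entry. Finally, $o(n)$ observations leave almost every row unobserved, so the order of the sample size is optimal.

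## 4. Applications to Structure from Motion

### 4.1. Maximum Consensus without Scale Factors

A camera is a $3\times4$ matrix of rank three, defined up to scale. The entries of the fundamental matrix $F(P,P')$ are $4\times4$ determinants formed from rows of $P$ and $P'$ [13, Eq. (17.3)]. This matrix is nonzero when the centers differ. We use the convention that $P^\top F(P,P')P'$ is skew-symmetric. Define
$$\kappa(P,P')=\frac{\operatorname{vec}(F)\operatorname{vec}(F)^\top}{\|F\|_F^2},\qquad F=F(P,P'), \tag{2}$$
and put $\kappa=0$ if an argument is not a camera or the centers coincide. This is a kernel with $p=12$ and $k=81$.

We normalize each measured matrix, assumed nonzero and rational, in the same way. This removes its unknown scale and sign. The set $\Omega$ contains both orientations of every edge of the viewing graph, with transposed measurements.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, let $\sigma\le2^{-5}$, and let the viewing graph be a $\lambda$-expander with $\lambda=\lambda(\varepsilon)$ sufficiently small. With probability at least $0.9$, one can find in polynomial time cameras whose consensus at tolerance $3\sigma$ is at least the optimal consensus at tolerance $\sigma$, minus $\varepsilon$.*

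*Suppose, in addition, that all clean edges of the true cameras lie within a set $S$, that each camera in $S$ has at least $\alpha\Delta$ clean edges, and that no cameras fit more than $\gamma|\Omega|$ of the other observations within $3\sigma$. Then keeping the cameras with at least $\alpha\Delta/2$ edges fitted within $3\sigma$ recovers $S$ with at most $2(2\gamma+\varepsilon)n/\alpha$ mistakes.*

*Proof.* Apply Theorem 2 to (2). A normalized measurement has an entry of size at least $1/9>3\sigma$. An output that is not a camera therefore fits no edge, and it can be replaced by any camera.

Under the additional assumptions, the output fits at most $\gamma|\Omega|$ unclean observations and hence misses at most $(\gamma+\varepsilon)|\Omega|$ clean ones. Each misclassified camera is the first index of at least $\alpha\Delta/2$ observations of these two kinds. The bound follows from $|\Omega|=\Delta n$. ∎

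### 4.2. Exact Camera Removal

Let $S\ne\emptyset$ be the unknown set of good cameras. Assume that their matrices $P_i$ have integer entries of at most $b_0$ bits, with $b_0$ known, and that no three of their centers are collinear. In this subsection, $\mathcal C$ is the set of edges within $S$ whose measurements are exactly correct up to scale. All other edges are *corrupted*. An edge is *satisfied* by two cameras if their fundamental matrix is a nonzero multiple of its measurement.

**Assumption 3:** Every good camera has at least $\alpha\Delta$ clean edges, and $\nu(\mathcal C\cap R)\ge\alpha\mu(R)-\lambda$ for every rectangle $R\subseteq S\times S$.

A unique answer also requires that the errors do not imitate another reconstruction.

**Assumption 4:** For every $W\subseteq[n]$, if arbitrary cameras are placed on $W$ and the true cameras on $S\setminus W$, then at most $\gamma\Delta|W|$ corrupted edges within $S\cup W$ are satisfied.

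This holds for generic rank-two corruptions whenever $\gamma\Delta\ge2$. Indeed, the cameras on $W$ have $11|W|$ degrees of freedom and a fundamental matrix has seven. So on any given set of more than $11|W|/7$ edges, the measurements that can all be satisfied form a set of lower dimension.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $\gamma,\lambda>0$ with the following property. Suppose that the viewing graph is a $\lambda$-expander, that the good cameras are as above, and that Assumptions 3 and 4 hold. Then a randomized algorithm, in time polynomial in $b_0$ and the input length, outputs with probability at least $0.9$ the set $S$ and all cameras $(P_i)_{i\in S}$, up to a common projective transformation.*

Most cameras may be bad, most edges between good cameras may be wrong, and the graph may have bounded degree and no short cycles. The output determines every block of the $n$-view matrix of the good cameras, with consistent scales. The scale factors and the completion that the procedure of [30] needs as input are thus obtained as output.

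## 5. Conclusions

We showed that bounded semialgebraic matrix models can be list decoded to any accuracy on strong expanders of constant degree. On such graphs, maximum consensus can be approximated in polynomial time with a threefold relaxation of the tolerance. Under the assumptions of §4.2, this gives exact removal of bad cameras directly from unscaled fundamental matrices. The required degree and the constants in the running time are far too large for practice, and real viewing graphs need not be expanders.

Questions left open include:

- Finding explicit separators and moderate constants for the kernel (2).
- Handling viewing graphs that consist of many weakly connected expanders.
- Removing the factor of three in Theorem 2.
- Extending the method to trifocal tensors.

# Supplementary Material

## A. Proofs

### A.1. The Two Partitions

**Proof of Lemma 1.** Let $g$ be one of the defining polynomials or its negative. We claim that every nonempty rectangle $I\times J$ contains a rectangle of relative measure at least $c(C)>0$ on which $\mathbf 1[g(a_i,a'_j)>0]$ is constant.

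Subtract from $g$ a positive number smaller than all its positive values on $I\times J$. This preserves the indicator and removes all zeros. Expanding in monomials gives $g(a_i,a'_j)=\langle u_i,v_j\rangle$ in $\mathbb R^\rho$, where $\rho=\rho(C)\ge2$. If $|I|\le\rho$, one row and half of the columns prove the claim.

Otherwise, perturb the $u_i$ into general position without changing any sign. Every nonzero proper subspace $V$ then contains fewer than $|I|\dim V/\rho$ of them, so their Tyler estimator $\Sigma$ exists [19]. Replace $u_i$ and $v_j$ by the unit vectors along $\Sigma^{-1/2}u_i$ and $\Sigma^{1/2}v_j$. The signs are unchanged, and the average of $u_iu_i^\top$ is $\mathbf I/\rho$.

The average of $\langle u_i,v_j\rangle^2$ is therefore $1/\rho$, so at least a $1/(2\rho)$ fraction of the pairs have $|\langle u_i,v_j\rangle|\ge(2\rho)^{-1/2}$. Divide the sphere into $q(\rho)$ pieces of diameter less than $(8\rho)^{-1/2}$. Some pair of pieces contains at least $|I||J|/(2\rho q^2)$ such pairs. The sign is constant on that pair of pieces, which proves the claim.

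Apply the claim successively to all defining polynomials and their negatives. Every rectangle then contains one of relative measure at least $c'(C)>0$ on which all relations are constant. The remainder is a disjoint union of two rectangles, on which we recurse. After $t$ levels, fewer than $2^t$ rectangles have been selected, and the uncovered measure is at most $(1-c')^t$. ∎

**Proof of Lemma 2.** Start with the trivial partition and put $t=c_0\zeta/|\Lambda|$. For each label $s$ and each current rectangle $Q$, apply (T4) to the matrix on $Q$ with entries
$$\nu(i,j)\big(\mathbf 1_{\Omega_s}(i,j)-\pi_Q(s)\big).$$
If, for every $s$, the values found sum over $Q$ to less than $t$, then (1) holds.

Otherwise, fix a label $s$ for which the sum is at least $t$. Split each $Q$ into at most four rectangles according to its sign vectors. The function equal to $x_iy_j$ on $Q$ takes values $\pm1$ and is constant on the new rectangles. By the Cauchy–Schwarz inequality, the new and old conditional expectations of $\mathbf 1_{\Omega_s}$ are at distance at least $t$ in $L^2(\nu)$.

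Hence the energy $\sum_Q\nu(Q)\sum_s\pi_Q(s)^2$ increases by at least $t^2$. Since it lies in $[0,1]$, there are at most $t^{-2}$ refinements. ∎

### A.2. Proof of Lemma 3

The proof combines the domination argument for majority tournaments [1] with uniform convergence. A related combination is used for sample compression in [24]. Put $M=m^2$, and let $\mathcal X\subseteq[-1,1]^M$ be the set of all blocks $(\kappa(a_s,a'_t))_{s,t}$.

**Step 1: a small dominating set.** For nonempty $H\subseteq[m]^2$, let
$$\mathcal X_H=\{x\in\mathcal X:x_c\le u_c\text{ for all }c\in H\}.$$
We claim that there is $J=J(m)$ such that, whenever $\mathcal X_H\ne\emptyset$, some $x^1,\dots,x^J\in\mathcal X_H$ satisfy
$$\forall x\in\mathcal X_H\ \ \exists l\le J:\qquad |\{c\in H:x^l_c\ge x_c-\sigma\}|\ge|H|/2. \tag{3}$$

Let $\mathcal N\subseteq\mathcal X_H$ be a finite $\sigma$-net in the maximum norm. Write $x'\succeq x$ if $x'_c\ge x_c$ for at least half of the $c\in H$. Any two points, equal or not, are comparable in at least one direction.

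The game on $\mathcal N$ with payoff $\mathbf 1[x'\succeq x]-\mathbf 1[x\succeq x']$ is antisymmetric and has value zero. Hence some probability measure on $\mathcal N$ gives mass at least $1/2$ to $\{x':x'\succeq x\}$, for every $x\in\mathcal N$. Each such set is a union of at most $2^M$ axis-parallel boxes, so it contains a box of mass at least $2^{-M-1}$.

Boxes in $\mathbb R^M$ have VC dimension $2M$. By the $\varepsilon$-net theorem [14], some $J(m)$ points of $\mathcal N$ meet all boxes of this mass. These points satisfy (3).

Property (3) is a first-order statement about $x^1,\dots,x^J$, $u_H$ and $\sigma$. By (T1), we can take the $x^l$ to be semialgebraic functions of $(u_H,\sigma)$, equal to zero when $\mathcal X_H$ is empty. Let $\mathcal F$ consist of the coordinate functions $x^l_c(u_H,\sigma)$, with position $c$, for all $H$, all $l\le J$ and all $c\notin H$. None of them depends on $u_c$.

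**Step 2: the choice of $H$.** Fix $u$, $\sigma$ and $x\in\mathcal X$ with $x\le u$. For $x'\in\mathcal X$, put
$$E_1(x')=\{c:x'_c>u_c\},\qquad E_2(x')=\{c:x'_c\ge x_c-\sigma\}.$$
These sets are determined by the signs of $O(m^2)$ polynomials of bounded degree in the $2mp$ parameters of $x'$. By (T2), there are at most $\exp(O(m\log m))$ of them, where the constants depend only on $\kappa$.

For a uniformly random subset $H$ and a fixed set $E$, Hoeffding's inequality shows that
$$\big||H\cap E|-|E|/2\big|\le M/100 \tag{4}$$
fails with probability at most $2e^{-M/5000}$. Fix $m=m(\kappa)$ large enough for a union bound. Then some $H$ satisfies (4) for $E=[m]^2$ and for all sets $E_1(x')$ and $E_2(x')$.

**Step 3: the separator.** Since $x\in\mathcal X_H$, we can choose $x^l$ as in (3). The set $E_1(x^l)$ is disjoint from $H$, so (4) gives $|E_1(x^l)|\le0.02M$. Moreover, $|E_2(x^l)\cap H|\ge|H|/2\ge0.245M$, so (4) gives $|E_2(x^l)\setminus H|\ge0.225M$.

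There is therefore a position $c\in E_2(x^l)$ outside both $H$ and $E_1(x^l)$. It satisfies $x_c-\sigma\le x^l_c\le u_c$. ∎

### A.3. Proof of Theorem 1

Assume first that $k=1$. Given a table $U$, say that an anchor $A$ *covers* $(i,j)$ if
$$X_{ij}-\sigma\le Z^{U,A,\psi}_{ij}\le U_{ij}\quad\text{for some }\psi\in\mathcal F .$$

**Lemma 4.** *For every $\beta\in(0,1)$ there is $N_0=N_0(m,\beta)$ such that, for any $U$, the entries of $V=\{(i,j):X_{ij}\le U_{ij}\}$ covered by none of $N_0$ independent uniform anchors have expected $\mu$-measure at most $\beta$.*

*Proof.* Put $q=(\beta/2)^{m^2}/m^2$. Let $V'$ consist of the entries of $V$ that a uniform anchor covers with probability less than $q$. Draw $i_1,\dots,i_m,j_1,\dots,j_m$ independently and uniformly. Two applications of Jensen's inequality show that all pairs $(i_s,j_t)$ lie in $V'$ with probability at least $\mu(V')^{m^2}$.

On this event, Lemma 3 shows that some $(i_s,j_t)$ is covered by the anchor obtained by deleting $i_s$ and $j_t$. For fixed $(s,t)$, that anchor is uniform and independent of $(i_s,j_t)$. The event thus has probability at most $m^2q$, and so $\mu(V')\le\beta/2$. It remains to choose $N_0$ with $(1-q)^{N_0}\le\beta/2$. ∎

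Call an entry *successful* in Algorithm 1 if
$$\pi_{ij}\big([X_{ij}-\sigma,\,U^{(h)}_{ij}+3\sigma]\big)\ge\tau\quad\text{for every $h$ with }U^{(h)}_{ij}\ge X_{ij}.$$
The *$f$-mass* of a set $E$ is $\int_Ef\,d\mu$. It is at most $\mu(E)$.

**Lemma 5.** *There are $N_0,\zeta,\lambda$, depending only on $\kappa,K,\tau$, such that under Assumption 1, for any input tables, the unsuccessful entries have expected $f$-mass at most $2\tau$.*

*Proof.* Take $N_0$ from Lemma 4 with $\beta=\tau/(4K)$. Outside a set of expected measure at most $\tau/4$, an entry is covered for every input table that is at least $X$ there. Call such an entry *fully covered*.

Call a label $s\in\{0,1\}^{\mathcal Z}$ *compatible* with $(i,j)$ if, for all $Z\in\mathcal Z$,
$$s_Z=1\ \Rightarrow\ X_{ij}\le Z_{ij}+\sigma,\qquad s_Z=0\ \Rightarrow\ X_{ij}\ge Z_{ij}-\sigma .$$
The label of a clean observation is compatible with its own position.

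Let $(i,j)$ be fully covered, let $s$ be compatible with it, and let $U^{(h)}_{ij}\ge X_{ij}$. Some $Z\in\mathcal Z$ satisfies $X_{ij}+2\sigma\le Z_{ij}\le U^{(h)}_{ij}+3\sigma$, and compatibility forces $s_Z=1$. Hence
$$X_{ij}-\sigma\le\min\{Z_{ij}:s_Z=1\}\le U^{(h)}_{ij}+3\sigma .$$
A fully covered entry of $Q$ is therefore successful whenever its compatible labels have $\pi_Q$-probability at least $\tau$.

The inequalities that define compatibility are relations whose number and complexity are bounded in terms of $\kappa,K,\tau$. Indeed, the vector attached to row $i$ consists of $\theta_i$ and the entries of the input tables in row $i$ and the anchor columns. The vector attached to column $j$ is analogous. Lemma 1 gives at most $K_1$ disjoint rectangles $R$, covering all but measure $\tau/4$, on each of which the set $\Lambda_R$ of compatible labels is constant.

Set $\zeta=\tau/(4K_1)$, let $K_2$ be the resulting bound in Lemma 2, and set $\lambda=\tau/(4K_1K_2)$. Sum over the pairs $(Q,R)$ with $\pi_Q(\Lambda_R)<\tau$. Assumption 1 and (1) give
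$$\begin{aligned}\sum\int_{Q\cap R}f\,d\mu
&\le\sum\nu(\mathcal C\cap Q\cap R)+K_1K_2\lambda\\
&\le\sum\ \sum_{s\in\Lambda_R}\nu(\Omega_s\cap Q\cap R)+\tau/4\\
&\le\tau\sum\nu(Q\cap R)+K_1\zeta+\tau/4\ \le\ 3\tau/2 .\end{aligned}$$
Adding the two exceptional sets of measure $\tau/4$ proves the lemma. ∎

We now analyze Algorithm 2, with $K=2\ell$. Each round uses fresh anchors, so Lemma 5 applies conditionally on the earlier rounds. By Markov's inequality, the entries that are unsuccessful in more than $T/2$ rounds have expected $f$-mass at most $4\tau=\eta$. Fix any other entry, and let $x^*$ be the smallest candidate that is at least $X_{ij}$.

In any round, a real number $v$ lies in at most six of the enlarged intervals $[a-2\sigma,u+3\sigma]$, since the corresponding group must contain a candidate in $[v-3\sigma,v+2\sigma]$. Thus at most $6/\tau$ groups are doubled. The total weight grows by a factor of at most
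$$1+\frac6{\tau\ell}\le1.1<2^{1/7}.$$
It starts below $2^{b+2}$. The weight of $x^*$ is consequently doubled at most $b+2+T/7\le T/4$ times.

Consider a successful round, and let $a\le u$ be the extreme candidates of the group of $x^*$. Then $a-\sigma<X_{ij}\le u$, so $\pi_{ij}([a-2\sigma,u+3\sigma])\ge\tau$. Hence $x^*$ is either heavy or doubled in this round. It is therefore heavy in at least $T/4$ rounds, and it belongs to $L_{ij}$.

Each round has fewer than $\ell$ heavy candidates, so $|L_{ij}|\le4\ell\le1000/\eta$. For general $k$, apply the scalar result to each coordinate with $\eta/k$ and take products. The running time was bounded in §2.4. ∎

### A.4. Proof of Theorem 2

We first record the standard consequence of regularity for finite alphabets, in the style of [11].

**Lemma 6.** *Fix $q$ and $\beta>0$, and let Assumption 2 hold with $\lambda=\lambda(q,\beta)$ sufficiently small. Suppose that each $(i,j)\in\Omega$ has a set of accepted pairs in $[q]^2$. Then one can find in polynomial time an assignment $[n]\to[q]$ whose fraction of accepted observations is within $\beta$ of the maximum.*

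*Proof.* Apply Lemma 2 with the accepted sets as labels. The value of an assignment with classes $V_1,\dots,V_q$ differs from
$$\sum_{c,c'}\sum_Q\pi_Q\{s:(c,c')\in s\}\ \mu\big(Q\cap(V_c\times V_{c'})\big)$$
by at most $q^2(\zeta+K_2\lambda)$. Choose $\zeta$ and then $\lambda$ to make this at most $\beta/2$.

The sides of the rectangles $Q$ divide $[n]$ into boundedly many atoms. The displayed expression depends only on how many indices of each atom receive each value. We maximize it by enumerating these counts. ∎

Put $\beta=\varepsilon/40$. Let $\theta^*$ maximize $\operatorname{cons}_\sigma$, and let $X$ and $\mathcal C$ be its matrix and clean set.

**Step 1: a density for the clean set.** Let $\lambda_1>0$ be a small constant, to be fixed below. For the analysis only, apply Lemma 2 with the labels "clean" and "not clean", and put $f=\pi_Q(\text{clean})$ on $Q$. By (1) and Assumption 2, every rectangle $R$ satisfies
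$$\Big|\nu(\mathcal C\cap R)-\int_Rf\,d\mu\Big|\le\zeta+K_2\lambda\le\lambda_1, \tag{5}$$
for suitable $\zeta$ and $\lambda$.

Run the algorithm of Theorem 1 with $\eta=\beta$. It applies if $\lambda_1$ is small enough. Pad the lists to a common constant size $L\ge1$, and let $z_{ij}\in L_{ij}$ be closest to $X_{ij}$. The $f$-mass $e_1$ of the entries with $\|z_{ij}-X_{ij}\|_\infty>\sigma$ has expectation at most $\beta$. Define
$$\chi_{ij}(u,v)=\mathbf 1\big[\|\kappa(u,v)-z_{ij}\|_\infty\le\sigma\big],\qquad\Phi(\theta)=\int f_{ij}\,\chi_{ij}(\theta_i,\theta_j)\,d\mu .$$
Then $\Phi(\theta^*)\ge\nu(\mathcal C)-\lambda_1-e_1$.

**Step 2: a solution with a short description.** We adapt the sampling argument of [12]. Let $J=\lceil12/\beta\rceil$. If $n<J$, then (T1) and (T3) solve the whole problem directly. Otherwise, split $[n]$ into parts $V_1,\dots,V_J$ of size at most $2n/J$. Draw independent samples $A_1,\dots,A_J$, each consisting of $m'$ independent uniform indices.

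Starting from $\theta^0=\theta^*$, define $\theta^t$ by changing only the parameters in $V_t$. For $i\in V_t$, choose $\theta^t_i$ so that the $2m'$ bits
$$\chi_{ia}(u,\theta^{t-1}_a),\quad\chi_{ai}(\theta^{t-1}_a,u),\qquad a\in A_t, \tag{6}$$
take the same values at $u=\theta_i^t$ as at $u=\theta_i^*$. By (T1), we make this choice with a fixed semialgebraic function $\Xi$. Its arguments are $(\theta^{t-1}_a)_{a\in A_t}$, the values $z_{ia},z_{ai}$, the prescribed bits and $\sigma$. We let $\Xi=0$ when the prescribed bits cannot be realized.

Consider
$$g_i(u)=\frac1n\sum_j\Big(f_{ij}\chi_{ij}(u,\theta^{t-1}_j)+f_{ji}\chi_{ji}(\theta^{t-1}_j,u)\Big).$$
Let $d_i$ be the supremum over $u$ of the absolute difference between $g_i(u)$ and the corresponding average over $A_t$. The sample $A_t$ is independent of $\theta^{t-1}$ and $z$. The summands lie in $[0,2]$. By (T2), as $u$ varies they take at most $(O(m'))^p$ distinct value vectors on any sample. Symmetrization and Hoeffding's inequality give
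$$\mathbb E\,d_i=O\big(\sqrt{\log m'/m'}\big).$$
Fix $m'=m'(\kappa,\beta)$ so that this is at most $\beta/4$.

Equality of the bits in (6) implies $g_i(\theta_i^t)\ge g_i(\theta^*_i)-2d_i$. The difference $\Phi(\theta^t)-\Phi(\theta^{t-1})$ equals $\frac1n\sum_{i\in V_t}(g_i(\theta^t_i)-g_i(\theta_i^*))$, up to an error of at most $3|V_t|^2/n^2$ from pairs within $V_t$. Thus $\theta'=\theta^J$ satisfies
$$\Phi(\theta')\ge\Phi(\theta^*)-e_2,\qquad e_2=\frac6J+\frac2n\sum_id_i,\qquad\mathbb E\,e_2\le\beta .$$

**Step 3: return to the observations.** The relation
$$\mathcal R=\{(i,j):\|\kappa(\theta'_i,\theta'_j)-\kappa(\theta^*_i,\theta^*_j)\|_\infty\le2\sigma\}$$
has $f$-mass at least $\Phi(\theta')-e_1$, and its complexity depends only on $\kappa$. By Lemma 1, it contains at most $K_1=K_1(\kappa,\beta)$ disjoint rectangles that cover it up to measure $\beta$. We also require $(K_1+1)\lambda_1\le\beta$. Applying (5) to these rectangles gives
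$$\operatorname{cons}_{3\sigma}(\theta')\ge\nu(\mathcal C\cap\mathcal R)\ge\nu(\mathcal C)-2e_1-e_2-2\beta .$$
By Markov's inequality, the right-hand side is at least $\nu(\mathcal C)-32\beta$ with probability at least $0.9$.

**Step 4: the search.** The algorithm knows the lists and the samples. It treats the vectors $(\theta^{t-1}_a)_{t\le J,\,a\in A_t}$ as one free variable $\omega\in\mathbb R^{Jm'p}$.

For a given $\omega$, each index $i$ has $q=(2L)^{2m'}$ candidate parameters. They are the values of $\Xi$ for all choices of the $2m'$ list elements and the $2m'$ bits. An observation accepts two candidates if they fit it within $3\sigma$. For the value of $\omega$ arising in Step 2, each $\theta'_i$ is a candidate.

By (T1), each of the $q^2|\Omega|$ acceptance conditions is a Boolean combination of boundedly many polynomial inequalities in $\omega$. These have bounded degree, and their rational coefficients are computable in polynomial time. Since the dimension of $\omega$ is constant, (T3) provides in polynomial time a value of $\omega$ for every realizable system of accepted pairs.

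Apply Lemma 6 to each system, decreasing $\lambda$ if necessary, and return the best solution. Its parameters are computed by (T1) and (T3). With probability at least $0.9$, its consensus at tolerance $3\sigma$ is at least $\nu(\mathcal C)-33\beta\ge\nu(\mathcal C)-\varepsilon$. ∎

### A.5. Proof of Theorem 3

We use two classical geometric facts.

- **(G1)** A fundamental matrix determines its two cameras up to a common projective transformation, and one such pair can be computed by rational operations [13, §9.5].
- **(G2)** If the centers $c_i,c_a,c_b$ are not collinear, then the matrices $P$ for which $P^\top F_{ia}P_a$ and $P^\top F_{ib}P_b$ are skew-symmetric are exactly the multiples of $P_i$ (cf. [22]).

To verify (G2), take $P_a=[\mathbf I\,|\,0]$ and write $P=[M\,|\,t]$. The first condition says that $t^\top F_{ia}=0$ and that $M^\top F_{ia}$ is skew-symmetric. Skew-symmetric matrices that annihilate the right kernel of $F_{ia}$ form a line, and $P_i$ gives a nonzero point of it. Hence $P=sP_i+(P_ic_a)v^\top$ for some $s,v$.

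Similarly, $P=s'P_i+(P_ic_b)v'^\top$. Since $P_i$ has rank three, $s=s'$. Since $P_ic_a$ and $P_ic_b$ are independent, $v=v'=0$.

Let $e(V)$ count the ordered edges within $V$. The mixing lemma gives
$$e(V)\le(|V|/n+\lambda)\Delta|V|. \tag{7}$$
With Assumption 3, this yields $|S|\ge(\alpha-\lambda)n$. A graph with an edge has an eigenvalue at most $-1$, so $n>\Delta\ge1/\lambda$. Below, we first choose $\beta$ and $\gamma$ sufficiently small in terms of $\alpha$, and then choose $\lambda$ sufficiently small.

We use the following observation twice.

$(*)$ *If $B\subseteq S\times S$ and $\mu(B)\le\xi^2$, where $0<\xi\le\alpha/20$, then there are distinct $a,b\in S$ such that $(a,b)\notin B$, and $(i,a),(i,b)\notin B$ for all but $2\xi n$ indices $i\in S$.*

Indeed, at most $\xi n$ columns contain more than $\xi n$ elements of $B$. Choose $b$ among the other columns of $S$. Then choose another such column $a$ with $(a,b)\notin B$, which is possible because $|S|>2\xi n+1$.

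**Step 1: cameras that satisfy many edges exactly.** For good pairs, the coordinates of (2) are rationals with denominator at most $H=2^{8b_0+13}$. Apply Theorem 1 with
$$\sigma=1/(4H^2),\qquad f=\alpha\mathbf 1_{S\times S},\qquad\eta=\alpha\beta^2/10 .$$
At most one rational of denominator at most $H$ lies within $\sigma$ of a given number, and continued fractions find it. Round the lists in this way, and discard the elements that do not round to a normalized rank-two matrix. With probability at least $0.9$, the lists contain the exact value on all good pairs outside a set of measure at most $\beta^2$. Assume that this holds.

For each pair $a\ne b$ and each element of $L_{ab}$, construct two cameras by (G1). For every other index $i$, solve the linear equations of (G2) for all choices in $L_{ia}\times L_{ib}$. Keep the solutions that are cameras and are unique up to scale, and add one arbitrary camera. Each index now has boundedly many candidates.

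Apply Lemma 6 with accuracy $\beta$, where an edge accepts two candidates if they satisfy it. Let $(\hat P_i)$ be the best result over all choices. By $(*)$, in one of these instances the candidates include the true cameras, in a common projective frame, for all but $2\beta n$ good indices. The edges that touch the exceptions have $\nu$-measure at most $4\beta$. Hence $\hat P$ satisfies a set of edges of measure at least $\nu(\mathcal C)-5\beta$.

**Step 2: most good cameras are correct.** By Assumption 4 with $W=[n]$, the satisfied corrupted edges have measure at most $2\gamma$. The unsatisfied clean edges therefore have measure at most $5\beta+2\gamma$. Let
$$B=\{(i,j)\in S\times S:\kappa(\hat P_i,\hat P_j)\ne\kappa(P_i,P_j)\}.$$
By Lemma 1, $B$ contains at most $K_1(\beta)$ disjoint rectangles that cover it up to measure $\beta$. Assumption 3 gives
$$\alpha(\mu(B)-\beta)-K_1\lambda\le5\beta+2\gamma .$$
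Our choice of constants makes $\mu(B)\le(\alpha/20)^2$. By $(*)$, (G1) and (G2), after a common projective transformation we have $\hat P_i\propto P_i$ for all $i\in S$ outside a set $W_0$ of size at most $\alpha n/10$. Call the indices in $S\setminus W_0$ *correct*.

**Step 3: pruning.** Put $h=\alpha\Delta/2$. Repeatedly delete any index with fewer than $h$ satisfied edges to the remaining indices. Let $W$ be the set of surviving indices that are not correct. Their satisfied degrees sum to at least $h|W|$. This sum has three contributions.

- Corrupted edges contribute at most $2\gamma\Delta|W|$, by Assumption 4.
- Clean edges to correct indices contribute at most $|W|\le\lambda\Delta|W|$, since two such edges at one index would make it correct by (G2).
- Clean edges within $W$ contribute at most $(\alpha/10+\lambda)\Delta|W|$, by (7) applied to $W\cap S\subseteq W_0$.

Since $2\gamma+2\lambda+\alpha/10<\alpha/2$, we conclude that $W=\emptyset$.

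Next we show that at most $\alpha n/5$ good indices are missing after pruning. It suffices to consider the same deletion process on the clean edges between correct indices, because its survivors also survive the actual process. Each index deleted there has more than $h$ clean edges to $W_0$ and to the indices deleted earlier.

If $W_0$ is empty, nothing is deleted. Otherwise, after $|W_0|$ deletions we would have a set $V$ of size $2|W_0|\le\alpha n/5$ with $e(V)>h|V|$. This contradicts (7).

**Step 4: growth.** For each index outside the current set, compute a candidate camera by (G2) from every pair of its neighbors in the set. Add the index if some candidate satisfies at least $h$ edges to the set. Repeat until no index can be added.

By Assumption 4 with $W=\{i\}$, at most $\gamma\Delta$ of these edges are corrupted. An added index thus has at least $h-\gamma\Delta\ge2$ satisfied clean edges. It is therefore good, and its camera is correct by (G2).

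Finally, suppose that the set $V$ of missing good indices is nonempty. Since $|V|\le\alpha n/5$, inequality (7) gives an index in $V$ with fewer than $h$ neighbors in $V$. That index has more than $h$ clean edges to the current set, so it can be added. The process ends with exactly $S$ and its true cameras, in a common projective frame.

Scaling each computed camera so that its first nonzero entry is 1 keeps all bit lengths polynomial, because every added camera is a true camera expressed in one fixed rational frame. ∎
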